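\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\St}{\mathcal S}
\newcommand{\Ac}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\B}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\KL}{KL}

\title{Accelerated Policy Mirror Descent: Solving Average-Reward and Discounted MDPs in Time Sublinear in the Horizon}
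\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Value iteration, policy iteration and policy mirror descent (PMD) all need a number of passes over a Markov decision process (MDP) that grows at least linearly with the horizon in the worst case. Known acceleration schemes remove this dependence only under assumptions such as reversibility. We show that it can be removed for general MDPs. For a known MDP with $N$ nonzero transition probabilities, a restarted PMD method with a new critic finds an $\varepsilon$-optimal policy in expected time $\widetilde O(N(1-\gamma)^{-2/3}\log(1/\varepsilon))$ under discounting, and in expected time $\widetilde O(N\,\tmix^{2/3}\log(1/\varepsilon))$ in the ergodic average-reward setting. For weakly communicating MDPs with optimal bias $h^\star$, the same bound holds with $1+\spn(h^\star)/\varepsilon$ in place of $\tmix$. The bounds involve no distribution mismatch coefficient, and neither $\tmix$ nor $\spn(h^\star)$ has to be known. The critic combines single-state updates, whose cost is amortized over many iterations, with Newton steps whose region of fast convergence does not shrink with the horizon. We also prove that every deterministic method that sees the MDP only through exact action values and stationary distributions needs $\Omega(\tmix\log(1/\varepsilon))$ policy evaluations.
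\end{abstract}

\section{Introduction}\label{sec:intro}

Computing a near-optimal policy of a Markov decision process (MDP) is the basic problem of dynamic programming and of model-based reinforcement learning \citep{puterman}. Its cost depends on two quantities. One is the size of the model, which we measure by the number $N$ of nonzero transition probabilities. The other is the horizon. This is $H=1/(1-\gamma)$ under a discount factor $\gamma$, and a mixing time or a bias span under the average-reward criterion.

For large sparse models, the standard bound is that of value iteration,
\[
\widetilde O\bigl(N\,H\,\log(1/\varepsilon)\bigr).\footnotemark
\]
\footnotetext{$\widetilde O(\cdot)$ hides factors polylogarithmic in $N$ and in the horizon.}%
Policy-based methods have not improved on it. A fixed policy can be evaluated in nearly linear time \citep{cohen16,cohen18}, but policy iteration and policy mirror descent (PMD) can need order $H$ evaluations, whatever the step sizes \citep{johnson}. \citet{arda} recently obtained the average-reward counterpart: exact PMD contracts at rate $1-1/\bar\chi$, where $\bar\chi$ is a distribution mismatch coefficient, and this rate is tight. In smooth convex optimization, momentum replaces a condition number by its square root, so it is natural to ask whether the horizon can be reduced in a similar way. This is possible for some transition kernels \citep{goyal,akian}. It is impossible for methods that only take linear combinations of Bellman updates \citep{goyal,leeryu23}.

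We show that a polynomial reduction is possible for every MDP. The actor is ordinary PMD with the Kullback--Leibler (KL) divergence, and the gain comes from the critic. When the step size is moderate, the KL term makes the Bellman equation almost linear for small changes of the value function, so a few linear solves propagate such changes over many transitions. Large changes are not captured in this way. However, we arrange that the values only decrease, so each state undergoes few large changes, and these can be processed one state at a time.

\paragraph{Contributions.}
\begin{itemize}[leftmargin=*,itemsep=4pt]
\item \textbf{Master inequality.} We bound the error of PMD for any monotone critic whose Bellman residual is a small fraction of its own decrease (Lemma~\ref{lem:master}). The bound holds at every state and needs no change of measure.
\item \textbf{An inexpensive critic.} We prove that Newton's method for the KL-regularized Bellman equation converges quadratically in a ball whose radius does not depend on the horizon (Lemma~\ref{lem:newton}). Single-state updates reach this ball at low amortized cost (Lemma~\ref{lem:critic}).
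\item \textbf{Running time sublinear in the horizon.} Up to logarithmic factors, discounted MDPs are solved in time $NH^{2/3}$ (Theorem~\ref{thm:disc}), and average-reward MDPs in time $N\min\{\tmix,\,1+\spn(h^\star)/\varepsilon\}^{2/3}$ (Theorem~\ref{thm:avg}). To our knowledge, these are the first bounds for general MDPs that are nearly linear in $N$ and polynomially sublinear in the horizon.
\item \textbf{A lower bound for evaluation-based methods.} No deterministic method achieves such a rate from exact action values and stationary distributions alone (Proposition~\ref{prop:lower}). This extends the known lower bounds from PMD to arbitrary deterministic update rules.
\end{itemize}

\section{Related work}\label{sec:related}

Discounted PMD converges linearly \citep{xiao,lan}. \citet{johnson} show that its best worst-case rate is $\gamma$, and \citet{arda} develop the average-reward theory. \citet{goyal} and \citet{akian} accelerate fixed-point iterations for MDPs under reversibility or spectral conditions. Anchoring gives the optimal rates among linear combinations of Bellman updates \citep{leeryu23,leeryu25}, and these rates remain linear in the horizon.

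Other algorithms trade the horizon against the size of the model. Variance-reduced value iteration \citep{sidford,jin} is fast on dense models, but its cost per state--action pair is superlinear in $H$. Sample-optimal model-free methods are now available \citep{zurek}, but the optimal number of samples is itself at least linear in the horizon. Interior point methods are polylogarithmic in $H$ and at least quadratic in the number of states \citep{brand}. The recent strongly polynomial algorithms for linear programming \citep{openai,splp} remove the horizon altogether, at the price of a high-degree polynomial in the dimension. For sparse models, where $N=O(|\St||\Ac|)$, our discounted bound improves on all of these when $H$ is large but polynomially smaller than $|\St|^{3/2}$. Table~\ref{tab:comparison} lists the bounds, and Appendix~\ref{ap:related} discusses the closest work and the origin of the tools we use.

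\begin{table}[t]
\caption{Cost of finding an $\varepsilon$-optimal policy, omitting all logarithmic factors.}
\label{tab:comparison}
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Work & Method & Cost\\
\midrule
\multicolumn{3}{@{}l}{\emph{Discounted, $H=1/(1-\gamma)$}}\\
Classical \citep{puterman} & Value iteration & $NH$\\
\citet{johnson}, with Fact~\ref{fact:solver} & Exact PMD & $NH$\\
\citet{jin} & Variance reduction & $N+|\St||\Ac|H^2$\\
\citet{brand} & Interior point & $|\St|^2|\Ac|+|\St|^{2.5}$\\
\textbf{Theorem~\ref{thm:disc}} & PMD, new critic & $NH^{2/3}$\\
\midrule
\multicolumn{3}{@{}l}{\emph{Average reward, ergodic}}\\
\citet{arda} & Exact PMD & $\bar\chi$ evaluations\\
\emph{Lower bound} (Proposition~\ref{prop:lower}) & Evaluation-based & $\tmix$ evaluations\\
\textbf{Theorem~\ref{thm:avg}} & PMD, new critic & $N\,\tmix^{2/3}$\\
\midrule
\multicolumn{3}{@{}l}{\emph{Average reward, weakly communicating}}\\
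\citet{leeryu25} & Anchored value iteration & $N(1+\spn(h^\star)/\varepsilon)$\\
\textbf{Theorem~\ref{thm:avg}} & PMD, new critic & $N(1+\spn(h^\star)/\varepsilon)^{2/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup and preliminaries}\label{sec:setup}

An MDP consists of finite sets $\St$ and $\Ac$, a transition kernel $P(\cdot\mid s,a)$ and costs $c(s,a)$. The input lists the costs and the $N\ge|\St||\Ac|$ nonzero entries of $P$. Policies are stationary and may be randomized. A policy $\pi$ has action distributions $\pi_s=\pi(\cdot\mid s)$, transition matrix $P_\pi$ and cost vector $c_\pi$. We write $P_{s,a}v:=\sum_{s'}P(s'\mid s,a)v(s')$ and $\spn(v):=\max_sv(s)-\min_sv(s)$. Inequalities, exponentials and positive parts of vectors are taken entrywise. Running time counts arithmetic operations, comparisons, exponentials and logarithms on real numbers.

\paragraph{Objectives.}
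In the discounted setting, $V^\pi:=(I-\gamma P_\pi)^{-1}c_\pi$ and $V^\star:=\min_\pi V^\pi$. A policy is $\varepsilon$-optimal if $V^\pi\le V^\star+\varepsilon\one$. We assume $H:=1/(1-\gamma)\ge2$, since value iteration takes nearly linear time otherwise.

In the average-reward setting, we minimize the long-run average cost. Let $(\B h)(s):=\min_a\{c(s,a)+P_{s,a}h\}$.

\begin{assumption}[Optimality equation]\label{as:opt}
There are $\rho^\star\in\mathbb R$ and $h^\star\in\mathbb R^\St$ with $\B h^\star=h^\star+\rho^\star\one$.
\end{assumption}

This holds for all weakly communicating MDPs, and in particular for ergodic ones \citep{puterman}. The number $\rho^\star$ is the optimal average cost. A policy is $\varepsilon$-optimal if its average cost is at most $\rho^\star+\varepsilon$ from every initial state. In an ergodic MDP, a policy $\pi$ has a stationary distribution $d^\pi$, an average cost $\rho(\pi)$, differential values $h^\pi$ with $d^\pi h^\pi=0$, and action values $Q^\pi(s,a)=c(s,a)-\rho(\pi)+P_{s,a}h^\pi$. We let $\tmix$ be the least $k\ge1$ such that
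\[
\|P_\pi^k(\cdot\mid s)-d^\pi\|_{\mathrm{TV}}\le1/4\qquad\text{for all policies $\pi$ and states $s$.}
\]
It is finite by \citet[Lemma~4.5]{arda}. If the MDP is not ergodic, we set $\tmix=\infty$.

The only external algorithm that we need is the nearly linear-time solver for row diagonally dominant systems of \citet{cohen18}, which uses the reductions of \citet{cohen16}. It is also a special case of the M-matrix solver of \citet{ahmadinejad}.

\begin{fact}[Fast policy evaluation]\label{fact:solver}
Let $K$ be a row-stochastic matrix with at most $N$ nonzero entries, let $\gamma,\lambda,\beta\in(0,1)$, and let $M=(1+\lambda)I-\gamma K$. Given $b$, a randomized algorithm returns $x$ with $\|Mx-b\|_\infty\le\beta\|b\|_\infty$ in expected time $N\polylog(N/(\lambda\beta))$.
\end{fact}

The cited guarantees hold with high probability and are stated in other norms. The choice of norm affects only logarithms, because the condition number of $M$ is polynomial in $N/\lambda$. Checking the residual and repeating on failure gives the form above. For $K=P_\pi$, the vector $M^{-1}b$ is the value of $\pi$ for the state cost $b/(1+\lambda)$ and the discount factor $\gamma/(1+\lambda)$.

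\subsection{Policy mirror descent algorithms}\label{sec:pmd}

Until Section~\ref{sec:avg} we work with a discounted MDP with arbitrary real costs. Fix a step size $\eta>0$. A vector $v\in\mathbb R^\St$ defines the critic $Q_v(s,a):=c(s,a)+\gamma P_{s,a}v$. For a policy $\pi$ with full support, the PMD step with this critic has optimal value
\begin{equation}\label{eq:soft}
\begin{aligned}
(\T_\pi v)(s)&:=\min_{p}\Bigl\{\langle Q_v(s,\cdot),p\rangle+\frac1\eta\KL(p,\pi_s)\Bigr\}\\
&\phantom{:}=-\frac1\eta\log\sum_a\pi(a\mid s)\,e^{-\eta Q_v(s,a)},
\end{aligned}
\end{equation}
where $p$ ranges over the distributions on $\Ac$. Its minimizer is the policy
\begin{equation}\label{eq:update}
\pi[v](a\mid s):=\pi(a\mid s)\exp\bigl(\eta\,[(\T_\pi v)(s)-Q_v(s,a)]\bigr).
\end{equation}
We call $R_\pi(v):=v-\T_\pi v$ the \emph{residual} of $v$. A nonnegative residual certifies that $v$ is an upper bound on the value of the updated policy, and it stays nonnegative after the update.

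\begin{lemma}\label{lem:basic}
If $R_\pi(v)\ge0$, then $v\ge V^{\pi[v]}\ge V^\star$, $\;v\ge\min_aQ_v(\cdot,a)$, and $R_{\pi[v]}(v)\ge0$.
\end{lemma}

We study the iteration $\pi^{t+1}=\pi^t[v^{t+1}]$. Exact PMD takes $v^{t+1}=V^{\pi^t}$, the value of the policy before the update. We instead choose $v^{t+1}$ with a small residual, so that the critic anticipates the update that it causes.

\subsection{Master inequality}\label{sec:master}

\begin{lemma}[Master inequality]\label{lem:master}
Let $\pi^0(a\mid s)\ge\mu>0$ for all $(s,a)$, and let $\lambda,\zeta\ge0$. Suppose that for $0\le t<T$,
\begin{equation}\label{eq:critic}
v^{t+1}\le v^t,\qquad 0\le R_{\pi^t}(v^{t+1})\le\lambda\,(v^t-v^{t+1})+\zeta\one,\qquad\pi^{t+1}=\pi^t[v^{t+1}].
\end{equation}
Then $V^\star\le V^{\pi^T}\le v^T$, and
\begin{equation}\label{eq:master}
\|v^T-V^\star\|_\infty\;\le\;\frac HT\Bigl(\frac{\log(1/\mu)}\eta+\lambda\,\|v^0-V^\star\|_\infty\Bigr)+H\zeta.
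\end{equation}
\end{lemma}

One regularized Bellman update, $v^{t+1}=\T_{\pi^t}v^t$, satisfies~\eqref{eq:critic} with $\lambda=1$. The bound then needs order $H$ iterations to halve the error. A smaller $\lambda$ asks the critic to look about $1/\lambda$ transitions ahead. If the initial error is $G$ and $\eta=1/(\lambda G)$, then $\widetilde O(\lambda H)$ iterations halve it. Looking ahead by $1/\lambda$ Bellman updates in each iteration would cancel this gain. The next section meets~\eqref{eq:critic} at a much lower cost.

\section{Analysis in the discounted setting}\label{sec:disc}

\subsection{The critic}\label{sec:critic}

Fix $\pi$, a number $\lambda\in(0,1/4]$, and a vector $u$ with $R_\pi(u)\ge0$. Condition~\eqref{eq:critic} suggests solving
\begin{equation}\label{eq:phi}
\Phi(w):=R_\pi(w)-\lambda(u-w)=0.
\end{equation}
This equation has a unique solution $w^\circ$ (Appendix~\ref{ap:comparison}). The Jacobian of $\Phi$ at $w$ is
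\[
M_w:=(1+\lambda)I-\gamma P_{\pi[w]},
\]
so a Newton step is a linear solve of the kind in Fact~\ref{fact:solver}. A direct estimate of the Newton error loses the factor $\|M_w^{-1}\|_\infty$, which can be of order $1/\lambda$. An exponential change of variables shows that this loss does not occur.

\begin{lemma}[Horizon-free Newton step]\label{lem:newton}
Let $\Phi(w)\ge0$ and $w^+:=w-M_w^{-1}\Phi(w)$. Then $w^\circ\le w^+\le w$ and
\[
\|w^+-w^\circ\|_\infty\le2\eta\,\|w-w^\circ\|_\infty^2.
\]
\end{lemma}

Newton's method therefore converges quickly within distance $1/(4\eta)$ of $w^\circ$. The vector $u$ lies within this distance whenever $R_\pi(u)\le\frac\lambda{4\eta}\one$. The critic first enforces this inequality by \emph{relaxations}: it picks a state whose residual is too large and applies $\T_\pi$ at that state only. It then runs Newton's method. Algorithm~\ref{alg:critic} shortens each Newton step slightly, so that the error of the linear solver cannot make the residual negative.

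\begin{algorithm}[t]
\caption{$\textsc{Critic}(\pi,v)$, with parameters $\eta$ and $\lambda$}
\label{alg:critic}
\begin{algorithmic}[1]
\STATE $u\gets v$
\WHILE{some state $s$ has $R_\pi(u)(s)>\lambda/(4\eta)$}
\STATE $u(s)\gets(\T_\pi u)(s)$ \COMMENT{relaxation at $s$}
\ENDWHILE
\STATE $w\gets u$
\FOR{$j=1,\dots,\lceil\log_2H\rceil$}
\STATE $b\gets R_\pi(w)-\lambda(u-w)$
\STATE Use Fact~\ref{fact:solver} to find $x$ with $\|M_wx-b\|_\infty\le\frac\lambda{8H}\|b\|_\infty$
\STATE $w\gets w-\bigl(x-\frac1{16\eta H}\one\bigr)_+$
\ENDFOR
\STATE \textbf{Return} $w$
\end{algorithmic}
\end{algorithm}

Let $n_s$ be the number of pairs $(s',a)$ with $P(s\mid s',a)>0$, so that $\sum_sn_s=N$.

\begin{lemma}[Critic guarantee]\label{lem:critic}
If $R_\pi(v)\ge0$, then Algorithm~\ref{alg:critic} terminates, and its output satisfies
\[
w\le v,\qquad0\le R_\pi(w)\le\lambda\,(v-w)+\frac1{\eta H}\one.
\]
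No step increases a value. A relaxation at $s$ lowers the value of $s$ by more than $\lambda/(4\eta)$ and costs $O(1+n_s)$ operations. The remaining work consists of $\lceil\log_2H\rceil$ linear solves and $O(N\log H)$ operations.
\end{lemma}

A single call may perform many relaxations. The values are carried over from one call to the next and never fall below $V^\star$, however. The total number of relaxations is therefore bounded independently of the number of calls.

\subsection{Linear convergence and running time}\label{sec:time}

Algorithm~\ref{alg:epoch} runs PMD with this critic until the error has halved. It starts from a nearly greedy policy, which makes the first residual nonnegative after a small shift of the values.

\begin{algorithm}[t]
\caption{$\textsc{Epoch}(v,G)$, with parameter $\lambda\in(0,1/4]$}
\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $\eta\gets1/(\lambda G)$ and $T\gets\lceil4\lambda H(2+\log(H|\Ac|))\rceil$
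\STATE Choose $a_s\in\arg\min_aQ_v(s,a)$ for every $s$
\STATE $\pi^0(a\mid s)\gets(1-1/H)\,\mathbb I\{a=a_s\}+1/(H|\Ac|)$ and $v^0\gets v+(2/\eta)\one$
\FOR{$t=0,\dots,T-1$}
\STATE $v^{t+1}\gets\textsc{Critic}(\pi^t,v^t)$
\STATE $\pi^{t+1}\gets\pi^t[v^{t+1}]$
\ENDFOR
\STATE \textbf{Return} $(v^T,\pi^T)$
\end{algorithmic}
\end{algorithm}

Call $v$ a \emph{$G$-accurate upper bound} if $v\ge\min_aQ_v(\cdot,a)$ and $V^\star\le v\le V^\star+G\one$.

\begin{theorem}[Linear convergence]\label{thm:epoch}
Let $G>0$ and let $v$ be a $G$-accurate upper bound. Then Algorithm~\ref{alg:epoch} returns a $(G/2)$-accurate upper bound $v^T$ and a policy with $V^{\pi^T}\le v^T$. It performs $T\lceil\log_2H\rceil$ linear solves and at most $8/\lambda^2$ relaxations at each state. Apart from the linear solves, it uses $O(N(T\log H+\lambda^{-2}))$ operations.
\end{theorem}

An epoch thus costs $\widetilde O(N(\lambda H+\lambda^{-2}))$. From now on we take $\lambda=H^{-1/3}/4$, which balances the two terms.

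\begin{theorem}[Discounted running time]\label{thm:disc}
Consider a discounted MDP with costs in $[0,1]$, and let $\varepsilon\in(0,1)$. Start from $v=H\one$ and $G=H$, and run $\lceil\log_2(H/\varepsilon)\rceil$ epochs, replacing $(v,G)$ by $(v^T,G/2)$ after each. The last policy is $\varepsilon$-optimal, and the expected running time is
\[
N\,H^{2/3}\,\polylog(NH)\,\log(2/\varepsilon).
\]
\end{theorem}

\begin{remark}
Randomness enters only through the linear solver, and the output is always correct. The method does not require exponentially accurate solves: each linear system is solved to relative accuracy $\Theta(H^{-4/3})$, whatever $\varepsilon$ is.
\end{remark}

\section{Analysis in the average-reward setting}\label{sec:avg}

\subsection{Linear convergence and running time}

A single discounted surrogate needs a horizon that grows like $1/\varepsilon$. To keep the horizon at order $\tmix$, we solve a short sequence of discounted problems, each centered at the previous solution. For $h\in\mathbb R^\St$ and $\gamma=1-1/H$, let $\prox_H(h)$ be the optimal discounted value for the costs $\gamma c(s,a)+(1-\gamma)h(s)$. It is the unique solution $h'$ of
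\begin{equation}\label{eq:prox}
\B h'-h'=\frac{h'-h}{H-1}.
\end{equation}
We measure progress by $\delta(h):=\spn(\B h-h)$, which can be computed in time $O(N)$.

\begin{lemma}[Residual bounds]\label{lem:residual}
Under Assumption~\ref{as:opt}, the following hold for every $h$.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every policy that attains the minimum in $\B h$ is $\delta(h)$-optimal.
\item $\delta(\prox_H(h))\le2\spn(h-h^\star)/(H-1)$.
\item If the MDP is ergodic, then $\spn(h-h^\star)\le2\,\tmix\,\delta(h)$.
\end{enumerate}
\end{lemma}

By (ii) and (iii), $\prox_H$ reduces $\delta$ by a constant factor once $H$ is a large enough multiple of $\tmix$. Part (i) supplies a stopping rule, so Algorithm~\ref{alg:avg} can find such an $H$ by doubling.

\begin{algorithm}[t]
\caption{Accelerated PMD for average reward}
\label{alg:avg}
\begin{algorithmic}[1]
\STATE If $\delta(0)\le\varepsilon$, \textbf{return} a greedy policy for $h=0$
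\FOR{$H=2,4,8,\dots$}
\STATE $h\gets0$
\FOR{$k=1,\dots,\lceil\log_2(1/\varepsilon)\rceil$}
\STATE $\alpha\gets\varepsilon/8$ if $k=1$, and $\alpha\gets\delta(h)/8$ otherwise
\STATE $v\gets h+(H-1)\max_s(\B h-h)(s)\,\one$ and $G\gets(H-1)\,\delta(h)$
\WHILE{$G>\alpha$}
\STATE Run $\textsc{Epoch}(v,G)$ on the discounted MDP that defines $\prox_H(h)$
\STATE $v\gets v^T$ and $G\gets G/2$
\ENDWHILE
\STATE $h\gets v$
\STATE If $\delta(h)\le\varepsilon$, \textbf{return} a greedy policy for $h$
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Average-reward running time]\label{thm:avg}
Suppose Assumption~\ref{as:opt} holds and the costs lie in $[0,1]$. For $\varepsilon\in(0,1)$, let
\[
\kappa:=\min\{\tmix,\;1+\spn(h^\star)/\varepsilon\}.
\]
Algorithm~\ref{alg:avg}, which is given only the MDP and $\varepsilon$, returns an $\varepsilon$-optimal deterministic policy in expected time
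\[
N\,\kappa^{2/3}\,\polylog(N\kappa)\,\log(2/\varepsilon).
\]
\end{theorem}

\begin{remark}
The rate of exact PMD in \citet{arda} depends on $\bar\chi$, which can be arbitrarily large even when $\tmix=1$. On the instances for which they prove that exact PMD needs order $\bar\chi$ iterations, the chain resets with probability $1/\bar\chi$ at every step, so $\tmix=O(\bar\chi)$. Algorithm~\ref{alg:avg} solves these instances with $\widetilde O(\bar\chi^{2/3}\log(2/\varepsilon))$ PMD iterations.
\end{remark}

\subsection{A lower bound for evaluation-based methods}

Our critic reads individual transition probabilities and solves auxiliary linear systems. One may ask whether a better actor, for example one with momentum or state-dependent step sizes, could reach the same rate with the usual exact critic. An \emph{evaluation-based method} knows $\St$, $\Ac$ and $c$. It chooses policies $\pi^1,\dots,\pi^T$ adaptively, observes $(\rho(\pi^t),d^{\pi^t},Q^{\pi^t})$ exactly after each choice, and then outputs a policy. Its computation is unrestricted. In particular, it has access to exact policy gradients.

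\begin{proposition}[No acceleration from evaluations alone]\label{prop:lower}
For all integers $H\ge2$ and $T\ge1$, there are $\St$, $\Ac$ and costs in $[0,1]$, with $|\St|=4T+6$ and $|\Ac|=4(T+1)H^2$, such that the following holds. For every deterministic evaluation-based method that makes $T$ queries, there is an ergodic kernel with $\tmix\le2H$ on which its output $\pi$ satisfies
\[
\rho(\pi)-\rho^\star\ge\frac14\Bigl(1-\frac1H\Bigr)^{4(T+1)}.
\]
\end{proposition}

Such a method needs $T+1\ge(H/8)\log(1/(4\varepsilon))$ to reach accuracy $\varepsilon$. So, among deterministic methods, a rate sublinear in $\tmix$ requires more information about the kernel than exact evaluations provide.

\section{Conclusion}

For general MDPs, a running time that is nearly linear in the model does not have to be linear in the horizon. PMD with a critic that anticipates the policy update attains the exponent $2/3$ in the discounted, ergodic and weakly communicating settings. The results concern planning with a known model, and they count real arithmetic operations. We do not know whether $2/3$ is optimal. The actor needs only $\widetilde O(\sqrt H)$ iterations per epoch when $\lambda$ is of order $H^{-1/2}$, so lowering the cost of the relaxations from $N/\lambda^2$ to $N/\lambda$ would give the exponent $1/2$. The lower bound for randomized evaluation-based methods and an extension to zero-sum stochastic games also remain open.

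\appendix
\section*{Supplementary Material}
\paragraph{Organization.}
Appendix~\ref{ap:related} compares our results with the closest work and credits the tools we use. Appendices~\ref{ap:prelim}, \ref{ap:disc} and~\ref{ap:avg} prove the results of Sections~\ref{sec:setup}, \ref{sec:disc} and~\ref{sec:avg}, respectively.

\section{Detailed related work}\label{ap:related}

\subsection{Closest comparators}

\paragraph{Johnson, Pike-Burke, Rebeschini \citep{johnson}; Arda and Eryilmaz \citep{arda}.}
\emph{Results.} These papers determine the worst-case linear rate of exact PMD: $\gamma$ under discounting, and $1-1/\bar\chi$ under average reward. Both also give sample complexity bounds.
\emph{Comparison.} Their lower bounds concern the critic $Q^{\pi^t}$. We keep the KL update, change the critic, and obtain a polynomially faster rate in the horizon, with the cost of the critic included. Proposition~\ref{prop:lower} shows that changing the deterministic update rule alone would not suffice. We give no sample complexity bounds.

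\paragraph{Goyal and Grand-Cl\'ement \citep{goyal}; Akian et al.\ \citep{akian}; Lee and Ryu \citep{leeryu23,leeryu25}.}
\emph{Results.} Momentum accelerates the evaluation of policies whose transition matrices have suitable spectra. For general MDPs, iterates formed as linear combinations of earlier Bellman updates cannot improve the linear dependence on the horizon.
\emph{Comparison.} We make no spectral assumption. These lower bounds do not apply to linear solves or to single-state updates.

\subsection{Origin of the tools}

The telescoping of log-probabilities in Lemma~\ref{lem:master} is the averaging effect of KL regularization known from dynamic policy programming and mirror descent value iteration \citep{azar,vieillard}. Local quadratic convergence of soft policy iteration was proved by \citet{cen}, in a region that depends on the horizon. Our proof of Lemma~\ref{lem:newton} uses the exponential transformation of linearly solvable MDPs \citep{todorov}, here as an inequality. Updating only the states with large residuals goes back to prioritized sweeping \citep{moore}, and charging each update to a monotone quantity is the analysis of the push method for PageRank \citep{andersen}. Equations~\eqref{eq:phi} and~\eqref{eq:prox} are proximal steps for fixed-point problems \citep{bertsekas}. Lemma~\ref{lem:residual}(i) is classical \citep{puterman}, and part (iii) is an error bound of the kind called sharpness; see \citet{zurek} for the use of Bellman sharpness in average-reward learning. The lower bound uses a resisting oracle \citep{nemirovsky}, a layered chain as in \citet{johnson}, and the uniform reset of \citet{arda}.

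The new elements are the relative condition~\eqref{eq:critic}, the horizon-free radius in Lemma~\ref{lem:newton}, and the use of monotonicity to amortize the relaxations across PMD iterations.

\section{Preliminaries}\label{ap:prelim}

We use three consequences of~\eqref{eq:soft} and~\eqref{eq:update}. First, $\T_\pi$ is monotone. Second, for every real $r$,
\begin{equation}\label{eq:shift}
\T_\pi(v+r\one)=\T_\pi v+\gamma r\one,\qquad R_\pi(v+r\one)=R_\pi(v)+(r/H)\one.
\end{equation}
Together these make $\T_\pi$ a $\gamma$-contraction in the sup norm. Third, since $Q_{v-x}(s,a)=Q_v(s,a)-\gamma P_{s,a}x$,
\begin{equation}\label{eq:tilt}
(\T_\pi(v-x))(s)=(\T_\pi v)(s)-\frac1\eta\log\sum_a\pi[v](a\mid s)\,e^{\eta\gamma P_{s,a}x}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Let $\pi':=\pi[v]$. This policy attains the minimum in~\eqref{eq:soft}, and the KL term is nonnegative. Hence
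\[
v\;\ge\;\T_\pi v\;\ge\;c_{\pi'}+\gamma P_{\pi'}v\;\ge\;\min_aQ_v(\cdot,a).
\]
The matrix $(I-\gamma P_{\pi'})^{-1}$ is nonnegative, so $v\ge V^{\pi'}\ge V^\star$. Taking $p=\pi'_s$ in the definition of $\T_{\pi'}$ gives $\T_{\pi'}v\le c_{\pi'}+\gamma P_{\pi'}v\le v$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:master} (Master inequality)}
\begin{proof}
Lemma~\ref{lem:basic}, applied to $\pi^{T-1}$ and $v^T$, gives $V^\star\le V^{\pi^T}\le v^T$. By~\eqref{eq:update}, for every $(s,a)$,
\[
v^{t+1}(s)-Q_{v^{t+1}}(s,a)=R_{\pi^t}(v^{t+1})(s)+\frac1\eta\log\frac{\pi^{t+1}(a\mid s)}{\pi^t(a\mid s)}.
\]
Sum over $t<T$. The logarithms add up to at most $\log(1/\mu)$. By~\eqref{eq:critic}, the residuals add up to at most $\lambda(v^0-v^T)(s)+T\zeta$. Since $v^T\ge V^\star$,
\[
\sum_{t=1}^T\bigl(v^t(s)-Q_{v^t}(s,a)\bigr)\le C:=\frac{\log(1/\mu)}\eta+\lambda\|v^0-V^\star\|_\infty+T\zeta.
\]
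Let $\pi^\star$ be a deterministic optimal policy, and take $a=\pi^\star(s)$. Since $c_{\pi^\star}=(I-\gamma P_{\pi^\star})V^\star$, the inequality reads
\[
(I-\gamma P_{\pi^\star})\sum_{t=1}^T(v^t-V^\star)\le C\one.
\]
The matrix $(I-\gamma P_{\pi^\star})^{-1}$ is nonnegative with row sums $H$, so $\sum_{t=1}^T(v^t-V^\star)\le HC\one$. The sequence $v^t$ is nonincreasing, so the left side is at least $T(v^T-V^\star)$. This proves~\eqref{eq:master}.
\end{proof}

\section{Proofs in the discounted setting}\label{ap:disc}

\subsection{Comparison properties}\label{ap:comparison}
Write $\Phi(w)=(1+\lambda)(w-F(w))$, where $F(w):=(\T_\pi w+\lambda u)/(1+\lambda)$. The map $F$ is a monotone contraction, so it has a unique fixed point $w^\circ$. Iterating $F$ from $w$ shows that
\begin{equation}\label{eq:compare}
\Phi(w)\ge0\ \Longrightarrow\ w\ge w^\circ,\qquad\qquad\Phi(w)\le0\ \Longrightarrow\ w\le w^\circ.
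\end{equation}
If $w\ge w^\circ$, then $F(w)\ge w^\circ$, and so
\begin{equation}\label{eq:phi-upper}
\Phi(w)\le2\,(w-w^\circ).
\end{equation}
By~\eqref{eq:tilt}, for all $w$ and $x$,
\begin{equation}\label{eq:phi-tilt}
\Phi(w-x)(s)=\Phi(w)(s)-(1+\lambda)x(s)+\frac1\eta\log\sum_a\pi[w](a\mid s)\,e^{\eta\gamma P_{s,a}x}.
\end{equation}
Jensen's inequality then gives
\begin{equation}\label{eq:phi-lower}
\Phi(w-x)\ge\Phi(w)-M_wx.
\end{equation}
Finally, $M_w\one=(1+\lambda-\gamma)\one\ge\lambda\one$. The Neumann series shows that $M_w^{-1}$ is nonnegative and that $\|M_w^{-1}\|_\infty\le1/\lambda$.

\subsection{Proof of Lemma~\ref{lem:newton} (Horizon-free Newton step)}
\begin{proof}
Let $b:=\Phi(w)\ge0$. Then $w^+\le w$, because $M_w^{-1}$ is nonnegative. By~\eqref{eq:phi-lower}, $\Phi(w^+)\ge0$, so $w^+\ge w^\circ$ by~\eqref{eq:compare}.

Put $z:=w-w^\circ\ge0$, $E:=\eta\|z\|_\infty$ and $y:=e^{\eta z}-\one\ge0$. Since $\Phi(w-z)=0$, identity~\eqref{eq:phi-tilt} gives, at every state $s$,
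\begin{equation}\label{eq:exp-identity}
e^{(1+\lambda)\eta z(s)}\,e^{-\eta b(s)}=\sum_a\pi[w](a\mid s)\,e^{\eta\gamma P_{s,a}z}.
\end{equation}
We bound both sides by expressions that are linear in $y$ and $b$.

For the right side, $\gamma P_{s,a}z$ is the mean of a random variable that equals $z(s')$ with probability $\gamma P(s'\mid s,a)$ and equals $0$ with probability $1-\gamma$. By Jensen's inequality,
\[
e^{\eta\gamma P_{s,a}z}\le(1-\gamma)+\gamma P_{s,a}e^{\eta z}=1+\gamma P_{s,a}y.
\]
So the right side of~\eqref{eq:exp-identity} is at most $1+\gamma(P_{\pi[w]}y)(s)$.

For the left side, we use $e^{-r}\ge1-r$, then $b\ge0$ and $1+\lambda\le2$, and then Bernoulli's inequality:
\begin{align*}
e^{(1+\lambda)\eta z(s)}\,e^{-\eta b(s)}
&\ge e^{(1+\lambda)\eta z(s)}\bigl(1-\eta b(s)\bigr)\\
&\ge(1+y(s))^{1+\lambda}-e^{2E}\eta\,b(s)\\
&\ge1+(1+\lambda)y(s)-e^{2E}\eta\,b(s).
\end{align*}
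Together, the two bounds give $M_wy\le e^{2E}\eta\,b$. Multiplying by the nonnegative matrix $M_w^{-1}$ and using $y\ge\eta z$, we obtain $M_w^{-1}b\ge e^{-2E}z$. Therefore
\[
w^+-w^\circ=z-M_w^{-1}b\le(1-e^{-2E})\,z\le2Ez.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:critic} (Critic guarantee)}
\begin{proof}
We treat the relaxations, the Newton steps and the implementation in turn.

\paragraph{Relaxations.}
Suppose $R_\pi(u)\ge0$, and let $u'$ result from a relaxation at $s$. Then $\T_\pi u\le u'\le u$. By monotonicity, $\T_\pi u'\le\T_\pi u\le u'$, so $R_\pi(u')\ge0$. The value of $s$ decreases by $R_\pi(u)(s)>\lambda/(4\eta)$. Lemma~\ref{lem:basic} gives $u\ge V^\star$ throughout, so the loop terminates. At that point,
\[
u\le v,\qquad0\le R_\pi(u)\le\frac\lambda{4\eta}\one.
\]
Define $\Phi$ and $w^\circ$ with this $u$. We have $\Phi(u)=R_\pi(u)\ge0$. By~\eqref{eq:shift},
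\[
\Phi\Bigl(u-\frac1{4\eta}\one\Bigr)=R_\pi(u)-\frac{\lambda+1/H}{4\eta}\one\le0.
\]
Hence~\eqref{eq:compare} gives $0\le u-w^\circ\le\frac1{4\eta}\one$.

\paragraph{Newton steps.}
Let $\xi:=1/(8\eta H)$. We show by induction that every iterate satisfies $\Phi(w)\ge0$ and $w\le u$. This holds for $w=u$. Suppose it holds for $w$. Then $0\le w-w^\circ\le\frac1{4\eta}\one$, and~\eqref{eq:phi-upper} shows that $b=\Phi(w)$ has $\|b\|_\infty\le1/(2\eta)$. The solver therefore returns $x$ with
\[
\|M_wx-b\|_\infty\le\lambda\xi/2,\qquad\text{and so}\qquad\|x-M_w^{-1}b\|_\infty\le\xi/2.
\]
Let $\psi:=(x-\frac\xi2\one)_+$, so that the next iterate is $w':=w-\psi\le w$.

Both $x-\frac\xi2\one$ and $0$ satisfy $M_w(\cdot)\le b$. The first does because $M_w\one\ge\lambda\one$, and the second because $b\ge0$. The off-diagonal entries of $M_w$ are nonpositive, so their entrywise maximum $\psi$ also satisfies $M_w\psi\le b$. By~\eqref{eq:phi-lower}, $\Phi(w')\ge0$. This completes the induction.

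Moreover, $\psi\ge M_w^{-1}b-\xi\one$, so $w^\circ\le w'\le w^++\xi\one$. Lemma~\ref{lem:newton} and $\|w-w^\circ\|_\infty\le1/(4\eta)$ give
\[
\|w'-w^\circ\|_\infty\le\tfrac12\|w-w^\circ\|_\infty+\xi.
\]
After $\lceil\log_2H\rceil$ steps, $\|w-w^\circ\|_\infty\le\frac1{4\eta H}+2\xi=\frac1{2\eta H}$. By~\eqref{eq:phi-upper}, $0\le\Phi(w)\le\frac1{\eta H}\one$. Since $R_\pi(w)=\Phi(w)+\lambda(u-w)$ and $w\le u\le v$, the stated bounds on $R_\pi(w)$ follow.

\paragraph{Implementation.}
At the start of the call, we compute in time $O(N)$ all the numbers $Q_u(s,a)$, the sums
\[
Z(s):=\sum_a\pi(a\mid s)\,e^{-\eta Q_u(s,a)},
\]
and the list of states whose residual $u(s)+\eta^{-1}\log Z(s)$ exceeds the threshold. We also list, for each state, the pairs that lead to it.

A relaxation at $s$ changes $Q_u(s',a)$ only for the $n_s$ pairs with $P(s\mid s',a)>0$. Each changes by $\gamma P(s\mid s',a)$ times the change in $u(s)$. For each such pair, we replace one term of $Z(s')$, recompute the residual of $s'$, and add $s'$ to the list if necessary. We also recompute the residual of $s$ and remove $s$ from the list if necessary. This costs $O(1+n_s)$ operations. In a Newton step, forming $b$, $\pi[w]$ and $P_{\pi[w]}$ costs $O(N)$, and $P_{\pi[w]}$ has at most $N$ nonzero entries.
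\end{proof}

\subsection{Proof of Theorem~\ref{thm:epoch} (Linear convergence)}
\begin{proof}
We check the initial condition, apply the master inequality, and count the work.

\paragraph{Initialization.}
Keep only the term $a=a_s$ in the sum in~\eqref{eq:soft}. Since $\pi^0(a_s\mid s)\ge1-1/H$ and $H\ge2$,
\[
(\T_{\pi^0}v)(s)\le Q_v(s,a_s)-\frac1\eta\log\Bigl(1-\frac1H\Bigr)\le v(s)+\frac2{\eta H}.
\]
By~\eqref{eq:shift}, $R_{\pi^0}(v^0)\ge0$. Also $\|v^0-V^\star\|_\infty\le G+2\lambda G\le2G$.

\paragraph{Convergence.}
If $R_{\pi^t}(v^t)\ge0$, then Lemma~\ref{lem:critic} gives~\eqref{eq:critic} at time $t$ with $\zeta=1/(\eta H)$. Lemma~\ref{lem:basic} then gives $R_{\pi^{t+1}}(v^{t+1})\ge0$. By induction, \eqref{eq:critic} holds for all $t<T$. We apply Lemma~\ref{lem:master} with $\mu=1/(H|\Ac|)$ and $1/\eta=\lambda G$. This yields $V^\star\le V^{\pi^T}\le v^T$ and
\[
\|v^T-V^\star\|_\infty\le\frac{\lambda H\,(\log(H|\Ac|)+2)}T\,G+\lambda G\le\frac G4+\frac G4.
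\]
Lemma~\ref{lem:basic} also gives $v^T\ge\min_aQ_{v^T}(\cdot,a)$. So $v^T$ is a $(G/2)$-accurate upper bound.

\paragraph{Work.}
During the epoch, the value of a state $s$ never increases, and its total decrease is $v^0(s)-v^T(s)\le2G$. Each relaxation at $s$ lowers it by more than $\lambda/(4\eta)=\lambda^2G/4$. Hence there are at most $8/\lambda^2$ relaxations at $s$, and all relaxations together cost
\[
\frac8{\lambda^2}\sum_sO(1+n_s)=O(N/\lambda^2).
\]
Each of the $T$ iterations also uses $\lceil\log_2H\rceil$ linear solves and $O(N\log H)$ further operations, including the policy update.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:disc} (Discounted running time)}
\begin{proof}
With costs in $[0,1]$, we have $0\le V^\star\le H\one$ and $Q_{H\one}(s,a)\le1+\gamma H=H$. So $H\one$ is an $H$-accurate upper bound. By Theorem~\ref{thm:epoch}, the policy obtained after $k\ge1$ epochs is $2^{-k}H$-optimal.

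With $\lambda=H^{-1/3}/4$, we have $T=O(H^{2/3}\log(H|\Ac|))$ and $\lambda^{-2}=16H^{2/3}$. Each linear solve has $\beta=\lambda/(8H)$, so it takes expected time $N\polylog(NH)$ by Fact~\ref{fact:solver}. An epoch therefore takes expected time
\begin{equation}\label{eq:epoch-cost}
N\,H^{2/3}\polylog(NH),
\end{equation}
whatever the costs and $G$ are. Multiplying by $\lceil\log_2(H/\varepsilon)\rceil$ proves the theorem.
\end{proof}

\section{Proofs in the average-reward setting}\label{ap:avg}

\subsection{Proof of Lemma~\ref{lem:residual} (Residual bounds)}
\begin{proof}
(i) Let $m_-$ and $m_+$ be the smallest and largest entries of $\B h-h$. A greedy policy $\pi$ satisfies $c_\pi+P_\pi h-h\le m_+\one$, and every policy $\pi'$ satisfies $c_{\pi'}+P_{\pi'}h-h\ge m_-\one$. When these inequalities are averaged along trajectories, the terms in $h$ telescope. So $\pi$ has average cost at most $m_+$ from every state, while $\rho^\star\ge m_-$.

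(ii) The optimal discounted value is monotone in the costs, and adding $r\one$ to $h$ adds $r\one$ to $\prox_H(h)$. Hence every entry of $\prox_H(h)-\prox_H(h^\star)$ lies between the smallest and the largest entry of $h-h^\star$. By~\eqref{eq:prox}, $\prox_H(h^\star)=h^\star+(H-1)\rho^\star\one$. Thus $h':=\prox_H(h)$ satisfies $\spn(h'-h^\star)\le\spn(h-h^\star)$. Using~\eqref{eq:prox} again,
\[
\delta(h')=\frac{\spn(h'-h)}{H-1}\le\frac{2\spn(h-h^\star)}{H-1}.
\]

(iii) Let $z:=h-h^\star$. At a state $s$, let $a$ be greedy for $h$ and let $a^\star$ be greedy for $h^\star$. Then
\[
P_{s,a}z\le(\B h-\B h^\star)(s)\le P_{s,a^\star}z.
\]
So some randomized policy $\pi$, which mixes these two actions at each state, satisfies $P_\pi z=\B h-\B h^\star$. The vector $f:=P_\pi z-z=\B h-h-\rho^\star\one$ has span $\delta(h)$, and
\[
z=P_\pi^{\tmix}z-\sum_{k=0}^{\tmix-1}P_\pi^kf.
\]
Any two rows of $P_\pi^{\tmix}$ are within total variation distance $1/2$, so the first term has span at most $\spn(z)/2$. Stochastic matrices do not increase the span. Hence $\spn(z)\le\spn(z)/2+\tmix\,\delta(h)$.
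\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg} (Average-reward running time)}
\begin{proof}
By Lemma~\ref{lem:residual}(i), any policy that the algorithm returns is $\varepsilon$-optimal. Note that $\delta(0)\le1$. Every pass through the loop over $k$ starts with $\delta(h)>\varepsilon$, so $G>0$ and $\alpha\le\delta(h)/8$.

\paragraph{One pass.}
The Bellman operator of the discounted MDP that defines $\prox_H(h)$ is $v\mapsto\gamma\B v+(1-\gamma)h$. It maps $h+r\one$ to
\[
h+r\one+\gamma\Bigl(\B h-h-\frac r{H-1}\one\Bigr).
\]
With $m_\pm$ as in the previous proof, the operator does not increase $h+(H-1)m_+\one$ and does not decrease $h+(H-1)m_-\one$. Its fixed point lies between these two vectors. So the initial $v$ is a $G$-accurate upper bound for $G=(H-1)\delta(h)$.

By Theorem~\ref{thm:epoch}, the pass ends with a vector $h_{\mathrm{new}}$ such that $0\le h_{\mathrm{new}}-\prox_H(h)\le\alpha\one$. The operator $\B$ is monotone and commutes with adding constants. Hence the residuals of $h_{\mathrm{new}}$ and $\prox_H(h)$ differ by at most $\alpha$ in each entry. Lemma~\ref{lem:residual}(ii) gives
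\begin{equation}\label{eq:pass}
\delta(h_{\mathrm{new}})\le\frac{2\spn(h-h^\star)}{H-1}+2\alpha.
\end{equation}

\paragraph{Termination.}
Suppose $H-1\ge3\spn(h^\star)/\varepsilon$. The first pass has $h=0$ and $\alpha=\varepsilon/8$, so~\eqref{eq:pass} gives $\delta(h_{\mathrm{new}})\le2\varepsilon/3+\varepsilon/4\le\varepsilon$, and the algorithm stops.

Suppose instead that $H-1\ge16\,\tmix$. Then~\eqref{eq:pass} and Lemma~\ref{lem:residual}(iii) give $\delta(h_{\mathrm{new}})\le\delta(h)/4+\delta(h)/4$. Since $\delta(0)\le1$, the algorithm stops within $\lceil\log_2(1/\varepsilon)\rceil$ passes.

One of the two cases applies as soon as $H\ge16\kappa+1$. So every $H$ that is tried is at most $34\kappa$.

\paragraph{Running time.}
For a given $H$, the first pass uses at most $\lceil\log_2(8H/\varepsilon)\rceil$ epochs, and each later pass uses at most $\lceil\log_2(8H)\rceil$. This makes $O(\log H\,\log(2/\varepsilon))$ epochs, each with the cost~\eqref{eq:epoch-cost}. Summing over the powers of two up to $34\kappa$ gives the stated bound.
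\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower} (No acceleration from evaluations alone)}
\begin{proof}
The instance is a chain of layers, each with one good action. The transitions of layer $k$ are fixed only at query $k$, in such a way that the earlier queries could not have detected that action.

\paragraph{Step 1: The instance.}
Let $\gamma:=1-1/H$ and $L:=2(T+1)$. The states are $g_k$ and $b_k$ for $0\le k\le L$. The cost is $1$ at $b_0$ and $0$ elsewhere. Define a kernel $P^{\mathrm{ch}}$ as follows. The states $g_0$ and $b_0$ are absorbing. For $k\ge1$, the states $g_k$ and $b_k$ move to $g_{k-1}$ or $b_{k-1}$. The probability of moving to $g_{k-1}$ is $1/H$ from $b_k$ under every action. From $g_k$ it is $p_k(a)$ under action $a$, for vectors $p_k\in[0,1]^\Ac$ chosen below.

The MDP has the kernel $P(\cdot\mid s,a):=\gamma P^{\mathrm{ch}}(\cdot\mid s,a)+(1-\gamma)\nu$, where $\nu$ is uniform on $\St$. It is ergodic. Every $P_\pi$ contracts total variation distance by the factor $\gamma$, so $\tmix\le\lceil H\log4\rceil\le2H$.

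Let $W^\pi:=(I-\gamma P^{\mathrm{ch}}_\pi)^{-1}c_\pi$. Then $c_\pi+P_\pi W^\pi=W^\pi+(\nu W^\pi/H)\one$. Hence $\rho(\pi)=\nu W^\pi/H$, and $h^\pi-W^\pi$ is constant.

\paragraph{Step 2: Hiding an action.}
We claim that for any $j\le T+1$ distributions $q_1,\dots,q_j$ on $\Ac$, there is $p\in[0,1]^\Ac$ with
\[
\max_ap(a)=1\qquad\text{and}\qquad\langle q_i,p\rangle=1/H\quad\text{for all }i\le j.
\]
Let $\Pi$ be the orthogonal projector onto the span of the $q_i$. Its trace is at most $T+1$, so some action $a^\star$ has $\Pi_{a^\star a^\star}\le1/(4H^2)$. Since $\sum_a\Pi_{aa^\star}^2=\Pi_{a^\star a^\star}$, we have $|\Pi_{aa^\star}|\le1/(2H)$ for every $a$. Let $e_{a^\star}$ be the unit vector of $a^\star$, and put
\[
z:=\frac{(I-\Pi)\,e_{a^\star}}{1-\Pi_{a^\star a^\star}}.
\]
This vector is orthogonal to every $q_i$. It has $z(a^\star)=1$, and $|z(a)|\le1/H$ for $a\ne a^\star$. So $p:=\frac1H\one+\gamma z$ has the required properties.

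\paragraph{Step 3: Answering the queries.}
Write $\pi^{T+1}$ for the output of the method. We choose the vectors $p_k$ so that $\max_ap_k(a)=1$ and
\begin{equation}\label{eq:hidden}
\langle\pi^t_{g_k},p_k\rangle=1/H\qquad\text{for all }1\le t\le\min\{k,T+1\}.
\end{equation}
For $k\le T$, we choose $p_k$ by Step~2 as soon as $\pi^k$ is announced. For $k\ge T+1$, we choose it after seeing the output.

It remains to check that the answer to query $t$ is already determined by $p_1,\dots,p_t$. Consider any completion that satisfies~\eqref{eq:hidden}. For $k\ge t$, the row of $P_{\pi^t}$ at $g_k$ equals its row at $b_k$. So $P_{\pi^t}$ does not depend on the completion, and neither do $\rho(\pi^t)$, $d^{\pi^t}$ and $h^{\pi^t}$. The two states also have the same cost, so
\begin{equation}\label{eq:tie}
h^{\pi^t}(g_k)=h^{\pi^t}(b_k)\qquad\text{for all }k\ge t.
\end{equation}
Given these quantities, $Q^{\pi^t}(g_k,a)$ depends on $p_k$ only through the term
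\[
\gamma\,p_k(a)\bigl(h^{\pi^t}(g_{k-1})-h^{\pi^t}(b_{k-1})\bigr).
\]
By~\eqref{eq:tie}, this term vanishes for $k\ge t+1$. So all the answers are correct for the final MDP. As the method is deterministic, it makes these same queries on that MDP and outputs $\pi:=\pi^{T+1}$.

\paragraph{Step 4: The gap.}
Let $W^\star:=\min_{\pi'}W^{\pi'}$ be the optimal discounted value on the chain. A single policy attains it at all states, so $\rho^\star=\nu W^\star/H$. Put $D_k:=W^\star(b_k)-W^\star(g_k)$, so that $D_0=H$. If $D_{k-1}\ge0$, then an action with $p_k(a)=1$ is optimal at $g_k$, and $D_k=\gamma(1-1/H)D_{k-1}$. Hence $D_k=\gamma^{2k}H$ for all $k$.

For $k\ge T+1$, \eqref{eq:tie} gives $W^\pi(g_k)=W^\pi(b_k)\ge W^\star(b_k)=W^\star(g_k)+D_k$. Since $W^\pi\ge W^\star$ at all other states,
\[
\rho(\pi)-\rho^\star=\frac{\nu(W^\pi-W^\star)}H\ge\frac1{4T+6}\sum_{k=T+1}^{2T+2}\gamma^{2k}\ge\frac{T+2}{4T+6}\,\gamma^{4(T+1)}\ge\frac14\,\gamma^{4(T+1)}.\qedhere
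\]
\end{proof}

\end{document}
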